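\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hspace*{\fill}$\blacksquare$\medskip}
\begin{document}
\title{Exponentially many local minimizers in seamless $L_0$ quantile regression with Gaussian design near the convexity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the local minimizers of a quantile process with a concave penalty, such as the seamless $L_0$ penalty. The covariates are independent standard Gaussian, no moment of the error is required, and the number $s$ of nonzero parameters diverges, with $s^3=o(n)$. We consider a tuning regime in which the concavity of the penalty at every nonzero parameter is about $1-\delta$ times the curvature of the expected loss, for a small fixed $\delta>0$. The expected criterion is then strongly convex in a neighbourhood of its stationary point, and the corresponding least squares criterion has at most one local minimizer there. We prove that, with probability tending to one, the quantile criterion has between $\delta^{-c_0s}$ and $\delta^{-2s}$ local minimizers in this neighbourhood, all with the true support, where $c_0>0$ is an absolute constant. The lower bound holds for the observed number of local minimizers, and not only for its expectation.
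\end{abstract}
\textit{Keywords:} High dimension, quantile regression, seamless $L_0$ penalty, local minimizers, quenched complexity.\\
\textit{MSC}: Primary 62J07; secondary 60B20, 90C26.

\section{Introduction}
We study the linear model
\begin{equation}\label{model}
Y_i=X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\beta^0\in\R^{d_n}$ has support $\mathcal A^0$, of cardinality $s=s_n\to\infty$. For $\tau\in(0,1)$ and $\rho_\tau(r)=r(\tau-\one_{r<0})$, the penalized quantile process is
\begin{equation}\label{Q}
Q_n(\beta)=\frac1{2n}\sum_{i=1}^n\rho_\tau(Y_i-X_i^t\beta)+\sum_{j=1}^{d_n}p_n(\beta_j).
\end{equation}
Ciuperca (2015) proposed to minimize (\ref{Q}) with the seamless $L_0$ penalty of Dicker et al.\ (2013),
\begin{equation}\label{selo}
p_n(\beta)=\frac{\lambda_n}{\log2}\log\Big(\frac{|\beta|}{|\beta|+\gamma_n}+1\Big).
\end{equation}
The computation of the estimator was left open there, the obstacle being that a nonsmooth convex loss is added to a concave penalty. A descent method delivers at best a local minimizer. One therefore needs to know whether local minimality identifies the estimator and, if not, how many competitors it has.

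For smooth losses the answer is favourable. When the curvature of the loss exceeds the concavity of the penalty, the sparse local minimizer is unique under standard conditions (Zhang, 2010; Loh and Wainwright, 2017). More generally, empirical and population critical points are in one-to-one correspondence when $n$ is large compared with the dimension (Mei et al., 2018). For the quantile loss, the oracle estimator is one of the local minimizers (Wang et al., 2012) and can be reached by local linear approximation (Fan et al., 2014). Both results place the nonzero parameters beyond the range where the penalty is curved.

Local minimizers of empirical risks have mostly been counted in expectation. For smooth losses and Gaussian designs, the Kac--Rice formula gives exponential rates for expected counts and conditions under which the landscape is trivial (Maillard et al., 2020; Asgari et al., 2025; Montanari and Saeed, 2026). For a nonsmooth loss in fixed dimension, Wang et al.\ (2026) exhibit local minimizers near saddle points of the population risk, with an expected number growing polynomially in $n$. An exponentially large expectation may, however, be due to exponentially rare samples. The typical, or quenched, count is obtained by Maillard et al.\ (2020) with the nonrigorous replica method. In spherical spin glasses it was determined by Subag (2017) for pure models, and Huang and Sellke (2023) construct exponentially many approximate critical points in general models.

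In this paper we prove that the number of exact local minimizers of (\ref{Q}) with support $\mathcal A^0$ is $\exp\{\Theta(s\log(1/\delta))\}$, with probability tending to one, in a region where the expected criterion is strongly convex. Here $\delta$ is the relative margin of convexity. The result requires a standard Gaussian design, the growth conditions (A3) below, and a margin $\delta$ that is nearly the same for all nonzero parameters and smaller than an absolute constant. The margin does not shrink with $n$, and $n$ may be arbitrarily large compared with $s$. We know of no earlier high-probability exponential lower bound for a regression criterion with Gaussian design in a region where its expectation is strongly convex.

The proof first constructs many distant points where a smoothed criterion has a small gradient. It then shows that the randomness removed by the smoothing turns many of these points into local minimizers. Three ideas are borrowed. Orthogonal steps chosen from the spectrum of a Hessian come from Subag (2021), and were applied to random equations by Montanari and Subag (2023). The starting point is controlled by a Kac--Rice computation like that of Fyodorov (2004). A weak second moment bound is amplified by concentration, as in Frieze (1990).

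We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $B(r)$ for the closed ball of $\R^s$ with centre $0$ and radius $r$, $\vol$ for Lebesgue measure, and $\varphi$ for the standard normal density. The letters $C,c$ stand for positive constants that may vary. They are absolute in Sections 3 and 4, and may depend on $\tau$, the error law and the penalty in Section 2. A subscript $\delta$ indicates dependence on $\delta$.

Section 2 states the main theorem and reduces it to a statement on a Poisson process. Section 3 proves that statement, using four lemmas established in Section 4.

\section{Local minimizers of the penalized quantile process}
We take $p_n(\beta)=\gamma_n^2g(|\beta|/\gamma_n)$, where $g$ is a fixed concave nondecreasing function with $g(0)=0$ and $0<g'(0+)<\infty$. For the errors, the design and the dimensions we suppose:\\
\textit{(A1)} The $\varepsilon_i$ are i.i.d., with $\tau$th quantile zero. Their density $f$ is bounded, Lipschitz near $0$, and $f(0)>0$.\\
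\textit{(A2)} The $X_i$ are i.i.d.\ $\mathcal N(0,I_{d_n})$ and independent of the errors.\\
\textit{(A3)} $s\to\infty$, $\;(s+\log d_n)/n=o(\gamma_n^2)$ and $\gamma_n(s+\log n)\to0$.\\
The last assumption involves a number $\delta\in(0,1)$ and the absolute constant $\eta$ of Theorem \ref{main}.\\
\textit{(A4)} On a compact interval $K\subset(0,\infty)$, $g$ is of class $C^2$, $g'>0$, and $|1+2g''/f(0)-\delta|\le\eta^4\delta$. There is a fixed $\vartheta>0$ such that, for every $j\in\mathcal A^0$,
\[
|\beta_j^0|=\gamma_n\{t_j+2g'(t_j)/f(0)\}\quad\text{with}\quad[t_j-\vartheta,t_j+\vartheta]\subset K.
\]
Let $\beta_j^*=\gamma_nt_j\,\sgn(\beta_j^0)$ on $\mathcal A^0$ and $\beta^*_j=0$ elsewhere. This is a stationary point of $f(0)\|\beta-\beta^0\|^2/4+\sum_jp_n(\beta_j)$, in which the loss is replaced by the quadratic approximation of its expectation. Let $N_n$ be the number of local minimizers of $Q_n:\R^{d_n}\to\R$ that belong to
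\[
\mathcal U_n=\{\beta:\ \beta_j=0\text{ for }j\notin\mathcal A^0,\ \|\beta-\beta^*\|\le\vartheta\gamma_n\}.
\]

\begin{remark}
Penalty (\ref{selo}) with $\lambda_n=\ell\gamma_n^2$ has the above form, with
\[
-g''(t)=\frac{\ell}{\log 2}\Big\{\frac4{(2t+1)^{2}}-\frac1{(t+1)^{2}}\Big\}>0.
\]
For any $t_0>0$ and any $\delta$, one value of $\ell$ gives $1+2g''(t_0)/f(0)=\delta$, and $K$ can be a small interval around $t_0$. This tuning differs from that of Ciuperca (2015), under which the penalty is practically the $L_0$ norm. For SCAD (Fan and Li, 2001) and MCP (Zhang, 2010), $g''$ is constant on the curved range, and (A4) prescribes this constant.
\end{remark}

\begin{theorem}\label{main}
There are absolute constants $\eta,\delta_0,c_0>0$ such that, under (A1)--(A4) with a fixed $\delta\le\delta_0$,
\[
\lim_{n\to\infty}\PP\big[\delta^{-c_0s}\le N_n\le\delta^{-2s}\big]=1.
\]
With probability tending to one, at least $\delta^{-c_0s}$ of these local minimizers lie in one ball of radius $5\delta^{-4}s/(nf(0))$.
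\end{theorem}

The proof uses the following objects. Put $R=\delta^{-4}$ and
\[
\chi(r,t)=\tfrac12\{|r-t|-|r|+t\,\sgn(r)\}=(|t|-|r|)_+\one_{rt>0}\qquad(r\ne0).
\]
Given points $(x_i,r_i)\in\R^s\times\R$, a symmetric matrix $A$ with $\|A-\delta I\|\le\eta^4\delta$, and $v\in\R^s$, define
\begin{equation}\label{Phi}
L(u)=\frac1s\sum_i\chi(r_i,x_i^tu),\qquad\Phi_v(u)=v^tu+L(u)-\frac12u^t(I-A)u,\qquad Z=\max_{B(4R)}L.
\end{equation}
The function $L$ is convex and nonnegative. A \emph{well} is a closed ball contained in $B(4R)$ on whose boundary $\Phi_v$ exceeds its value at the centre by at least $1$. We call $v$ \emph{admissible} if $\min_{B(R)}\Phi_v\le\min_{B(4R)}\Phi_v+1$. Since $\Phi_v\ge-R\|v\|-R^2/2$ on $B(R)$ and $\Phi_v(-4Rv/\|v\|)\le Z-4R\|v\|$, an admissible $v$ satisfies
\begin{equation}\label{vb}
\|v\|\le Z/R+R.
\end{equation}
Let $\mathcal P$ be the set of admissible $v$ for which $\Phi_v$ does not have $\delta^{-c_0s}$ disjoint wells. Theorem \ref{local} of Section 3 bounds $Z$ and $\vol(\mathcal P)$ when the points form a Poisson process.\medskip

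\noindent{\bf Proof of Theorem \ref{main}.} Until Step 5 we restrict $Q_n$ to the coordinates in $\mathcal A^0$, and $x_i\in\R^s$ is the corresponding part of $X_i$. Let $\alpha_n=(s/n)^{1/2}$. By (A3), $\alpha_n=o(\gamma_n)$ and $s^3=o(n)$.

\textit{Step 1: localization.} Let $\bar Q(\beta)=\E[Q_n(\beta)-Q_n(\beta^0)]$, which is finite because $\rho_\tau$ is Lipschitz. For $\beta\in\mathcal U_n$, the vector $b=\beta-\beta^0$ satisfies $\|b\|\asymp\gamma_n\sqrt s\to0$. By (A1), $|f(t)-f(0)|\le C|t|$ on $\R$. Hence the loss part of $\bar Q$ has gradient $f(0)b/2+O(\|b\|^2)$ and Hessian $f(0)I/2+O(\|b\|)$. By rotation invariance, this gradient is parallel to $b$. It follows that, on $\mathcal U_n$,
\begin{equation}\label{pop}
\big\|2\nabla^2\bar Q/f(0)-\delta I\big\|\le2\eta^4\delta,
\end{equation}
and that $\|\nabla\bar Q(\beta^*)\|=O(\gamma_n^2s)=o(\gamma_n)$. So $\nabla\bar Q$ vanishes at a point $\beta^\circ$ with $\|\beta^\circ-\beta^*\|=o(\gamma_n)$.

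Let $W(r)$ be the supremum of $|(Q_n-\bar Q)(\beta)-(Q_n-\bar Q)(\beta^\circ)|$ over $\|\beta-\beta^\circ\|\le r$. Symmetrization and contraction give $\E W(r)\le Cr\alpha_n$. Take $\beta\in\mathcal U_n$ and $r=\|\beta-\beta^\circ\|$. We bound the directional derivative of the convex loss by its difference quotient with step $\delta/8$. With (\ref{pop}), this gives
\[
Q_n'(\beta;\beta^\circ-\beta)\le-\delta f(0)r^2/8+16W(r)/\delta.
\]
Apply Markov's inequality at the radii $2^kM\alpha_n$, $k\ge1$. Outside an event of probability $C_\delta/M$, the right side is negative for all $r\ge M\alpha_n$. All local minimizers relative to $\mathcal U_n$ are then within $M\alpha_n$ of $\beta^\circ$. We fix $M$ and let it tend to infinity at the end.

\textit{Step 2: local form of the process.} Let $\kappa=s/(nf(0))$ and $\widetilde Q(z)=2n(s\kappa)^{-1}Q_n(\beta^\circ+\kappa z)$, and denote by $P$ the penalty part of $\widetilde Q$. For $z$ in $\mathcal Z=B(2M\alpha_n/\kappa)$ put
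\[
b_z=\beta^\circ+\kappa z-\beta^0,\qquad r_i=\frac{\varepsilon_i-x_i^tb_z}{\kappa},\qquad\psi_i=\tau-\one_{r_i<0},\qquad v_z=\nabla P(z)-\frac1s\sum_{i=1}^n\psi_ix_i.
\]
Let $K_n=4(s+\log n)^{1/2}$. Observation $i$ is \emph{local} at $z$ if $|r_i|\le4RK_n$, and \emph{far} otherwise. We form $L,\Phi_v,Z$ and $\mathcal P=\mathcal P_z$ from the local observations, with $A=I+\nabla^2P(z)$. If $\max_i\|x_i\|\le K_n$, no far residual changes sign on $z+B(4R)$. By uniform continuity of $g''$,
\begin{equation}\label{rep}
\widetilde Q(z+u)-\widetilde Q(z)=\Phi_{v_z}(u)+o(1),
\end{equation}
uniformly in $u\in B(4R)$ and in almost every $z\in\mathcal Z$.

Let $\mathcal E$ be the event on which the conclusion of Step 1 holds, $\max_i\|x_i\|\le K_n$, and, for every $z\in\mathcal Z$,
\begin{equation}\label{EE}
\#\{\text{local }i\}\le C_\delta s(K_n+\log n),\qquad\frac1{s^2}\sum_{\text{far }i}\psi_i^2=(1+o(1))\varsigma^2,\quad\text{where }\varsigma^2=\frac{n\tau(1-\tau)}{s^2}.
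\end{equation}
Half-spaces and slabs of $\R^{s+1}$ have VC dimension $O(s)$. So, with probability tending to one, empirical frequencies converge uniformly over these sets, and each such set of probability $p$ contains at most $2np+Cs\log n$ observations (Vapnik, 1998, Chapter 4). Thus $\PP[\mathcal E^c]\le C_\delta/M+o(1)$.

Let $\hat z$ correspond to a minimizer of $Q_n$ over $\mathcal U_n$. Let $\mathcal F$ be the event that $\widetilde Q$ has fewer than $\delta^{-c_0s}$ local minimizers in $\hat z+B(5R)$. On $\mathcal E$, by (\ref{rep}), $v_z$ is admissible for $z\in\hat z+B(R)$, and each well yields a local minimizer of $\widetilde Q$. Therefore, on $\mathcal E$,
\begin{equation}\label{av1}
\one_{\mathcal F}\le\frac1{\vol B(R)}\int_{\mathcal Z}\one_{v_z\in\mathcal P_z}\,dz.
\end{equation}
The penalty is strictly concave on $\mathcal U_n$, so at a local minimizer the $x_i$ with zero residual span $\R^s$. Let $N_z(v)$ count the points $u\in B(R)$ with this spanning property for which $\nabla P(z)-\nabla P(z+u)-v\in\partial L(u)$. The sets $\partial L(u)$ are contained in $B(Z/R)$, and any two of them meet in a null set. Hence $N_z(v)=0$ unless (\ref{vb}) holds, and $\int N_z(v)dv\le\vol B(Z/R)$. On $\mathcal E$, the number $N_n'$ of local minimizers of the restricted process in $\mathcal U_n$ satisfies
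\begin{equation}\label{av2}
N_n'\le\frac1{\vol B(R)}\int_{\mathcal Z}N_z(v_z)\,dz.
\end{equation}

\textit{Step 3: density of $v_z$.} Fix $z$. Condition on the local observations and on the signs of the far residuals, and suppose that they are compatible with $\mathcal E$. Let $\Pi_z$ be the projection on $b_z^\perp$. The far observations remain independent. For each of them, $\Pi_zx_i$ is standard Gaussian on $b_z^\perp$ and independent of $x_i^tb_z/\|b_z\|$, whose density is at most $C$. If independent variables have densities bounded by $C$, any linear combination of them with a unit coefficient vector has density bounded by $\sqrt2C$ (Rudelson and Vershynin, 2015). So the component of $v_z$ along $b_z$ has density at most $C/\varsigma$. It is independent of $\Pi_zv_z$, which is Gaussian with covariance $(1+o(1))\varsigma^2\Pi_z$.

Let $m(z)$ be the gradient of $z\mapsto2n(s\kappa)^{-1}\bar Q(\beta^\circ+\kappa z)$. Step 1 gives
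\[
\Pi_z\nabla P(z)=\Pi_zm(z),\qquad\|m(z)\|=O(\sqrt s\,\varsigma),\qquad\|\Pi_z-\Pi_0\|=o(1).
\]
By (\ref{EE}), both $Z$ and the contribution of the local observations to $v_z$ are $O_\delta(K_n(K_n+\log n))$, which is $o(\sqrt s\,\varsigma)$ by (A3). Consequently, at every $v$ satisfying (\ref{vb}), the conditional density of $v_z$ is at most
\[
q(z)=e^{o(s)}\varsigma^{-1}(2\pi\varsigma^2)^{-(s-1)/2}\exp\{-\|\Pi_0m(z)\|^2/(2\varsigma^2)\}.
\]
By (\ref{pop}), $m$ is injective, with Jacobian at least $\{\delta(1-2\eta^4)\}^s$. A change of variables gives, for large $n$,
\begin{equation}\label{qint}
\int_{\mathcal Z}q(z)\,dz\le\{\delta(1-3\eta^4)\}^{-s}.
\end{equation}

\textit{Step 4: comparison with a Poisson process.} Let $\mu=s\,\mathcal N(0,I_s)\otimes dr$, restricted to $|r|\le4RK_n$. The local points form a binomial process whose intensity has the bounded density $\varrho=f(x^tb_z+\kappa r)/f(0)$ with respect to $\mu$. On configurations of at most $n/2$ points, Stirling's formula bounds its law by $C$ times the Poisson law of the same intensity. The likelihood ratio $\mathcal L$ of this Poisson law with respect to that of intensity $\mu$ satisfies, for each fixed $p\ge2$,
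\[
\log\E_\mu\mathcal L^p=\int\{\varrho^p-1-p(\varrho-1)\}d\mu=O_\delta\big(sK_n(\gamma_n^2s+\kappa^2K_n^2)\big)=o(s).
\]
Adding independent Poisson points with $|r|>4RK_n$ leaves $L$ unchanged on $B(4R)$ with probability at least $1/2$. So Theorem \ref{local} holds under $\mu$ up to a factor $2$. With (\ref{vb}), the variable $U=\vol(\mathcal P_z)/\{\delta^s\vol B(R)\}$ satisfies $\E_\mu U\le2e^{-\eta^2s/4}$ and $\E_\mu U^2\le C_\delta^s$. For $p$ large enough,
\[
\E_\mu[U\mathcal L]\le e^{\eta^2s/8}\E_\mu U+e^{-p\eta^2s/8}\E_\mu[U\mathcal L^{p+1}]\le3e^{-\eta^2s/8}.
\]
Relations (\ref{av1}) and (\ref{qint}) now give $\PP[\mathcal F\cap\mathcal E]\le C(1-3\eta^4)^{-s}e^{-\eta^2s/8}$, which tends to $0$ since $\eta$ is small. In the same way, (\ref{av2}), Theorem \ref{local}(i) and the Cauchy--Schwarz inequality give $\E[N_n'\one_{\mathcal E}]\le(C'/\delta)^s$ for large $n$, with $C'$ absolute. For $\delta_0<1/C'$, the theorem is thus proved for the restricted process.

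\textit{Step 5: the null coordinates.} Clearly $N_n\le N_n'$. At each restricted local minimizer, choose subgradients $\psi_i\in[\tau-1,\tau]$ of $\rho_\tau$ that satisfy the stationarity equations on $\mathcal A^0$. They are independent of the other covariates. A Gaussian union bound gives, simultaneously for the at most $\delta^{-2s}$ minimizers,
\[
\max_{j\notin\mathcal A^0}\Big|\frac1{2n}\sum_i\psi_iX_{ij}\Big|=O_\PP\big(\{(s+\log d_n)/n\}^{1/2}\big)=o_\PP(\gamma_n).
\]
Since $p_n'(0+)=\gamma_ng'(0+)$, the derivative of $Q_n$ is positive in every direction with a nonzero component outside $\mathcal A^0$. It is also positive in the remaining directions, because along them $Q_n$ is initially strictly concave and does not decrease. These points are therefore local minimizers in $\R^{d_n}$, and $\PP[N_n=N_n']\to1$.
\epf

\begin{remark}
Replace the loss in (\ref{Q}) by $f(0)(4n)^{-1}\sum_i(Y_i-X_i^t\beta)^2$, which has the same limiting curvature. With probability tending to one, this criterion is strictly convex on $\mathcal U_n$. If $d_n=o(n)$ and $t_0$ in Remark 1 is small enough, it is strictly convex on all of $\R^{d_n}$. The multiplicity in Theorem \ref{main} thus comes from the kinks of the quantile loss.
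\end{remark}

\section{The local Poisson process}
In this section and the next, $\eta$ is a sufficiently small absolute constant, $\delta\le\delta_0$ with $\delta_0$ chosen after all other absolute constants, and $s\ge s_0(\delta)$.

\begin{theorem}\label{local}
Let $(x_i,r_i)$ be a Poisson process on $\R^s\times\R$ with intensity $s\,\mathcal N(0,I_s)\otimes dr$, and let $\|A-\delta I\|\le\eta^4\delta$. Then\\
(i) $\E(Z/R)^{2s}\le(CR)^{2s}$;\\
(ii) $\E\,\vol(\mathcal P)\le e^{-\eta^2s/4}\,\delta^s\,\vol B(R)$.
\end{theorem}

We first introduce the smoothed processes. Put $\nu^2=\int\varphi^2$ and
\[
\Lambda=\log(1/\delta),\qquad T=\Lambda^{2/3},\qquad\sigma_1=\delta^{-1},\qquad\sigma_2=\nu^2\delta^{-2},\qquad\sigma_3=\delta^{-3}.
\]
Note that $e^{-cT^2}$ is eventually smaller than any fixed power of $\delta$. By the displacement theorem we may write $r_i=\xi_i+\sigma_1\zeta_i$, where $(x_i,\xi_i)$ is a Poisson process of the same intensity and the $\zeta_i$ are independent $\mathcal N(0,1)$ variables. Let $\mathcal I=\{i:|\xi_i|\le\delta^{-5}\}$, and let $\mathbf X$ be the matrix with rows $x_i^t$, $i\in\mathcal I$. From now on, sums and counts are over $\mathcal I$. Define
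\[
F(u)=v^tu+\frac1{2s}\sum_i|r_i-x_i^tu|-\frac12u^t(I-A)u,\qquad
F_\sigma(u)=v^tu+\frac1s\sum_i\ell_\sigma(a_i)-\frac12u^t(I-A)u,
\]
where $a_i=\xi_i-x_i^tu$ and $\ell_\sigma(a)=\E|a+\sigma\zeta|/2$. Thus $F_{\sigma_1}$ is the expectation of $F$ given $(x_i,\xi_i)$. With $\varphi_\sigma=\sigma^{-1}\varphi(\cdot/\sigma)$, we have $\ell_\sigma''=\varphi_\sigma$ and $\partial\ell_\sigma/\partial(\sigma^2)=\varphi_\sigma/2$.

For $u\in B(4R)$, a unit vector $e$, $\sigma\in[\sigma_1,\sigma_3]$ and a function $k(r,a)$, set
\[
S[k]=\frac1{s\sqrt\sigma}\sum_ik\Big(\frac{a_i}\sigma,x_i^te\Big)(x_ix_i^t-I),\qquad D=\frac1s\sum_i\varphi_\sigma(a_i),\qquad y=\frac{\sqrt\sigma}\nu(D-1+\delta).
\]
Let $[a]$ be the projection of $a$ on $[-T,T]$. The functions
\[
k_0=\varphi(r)/\nu,\qquad k_1=\varphi'(r)[a],\qquad k_2=(r^2-\tfrac12)\varphi(r)
\]
are orthogonal in $L^2(dr\,\varphi(a)da)$. Their norms are bounded above and below, and $k_0$ has norm $1$. The Hessian of $F_\sigma$ does not depend on $v$, and equals
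\begin{equation}\label{H}
H=\frac\nu{\sqrt\sigma}\big(yI+S[k_0]\big)+A-\delta I.
\end{equation}

\noindent{\bf Proof of Theorem \ref{local}.} \textit{(i)} The ball $B(4R)$ lies in the convex hull of $5^s$ points of norm $8R$. At such a point, with $\zeta$ standard normal,
\[
\log\E e^{sL(u)/\|u\|}=s\|u\|\,\E\big(e^{|\zeta|}-1-|\zeta|\big)\le CsR.
\]
By convexity $\E e^{sZ/(8R)}\le e^{CsR}$, which implies (i).

\textit{(ii) A regular event.} Let $L_{\rm out}$ be the contribution to $L$ of the points outside $\mathcal I$. For $\|u\|=16R$ and $\lambda=\Lambda^2/R$,
\[
\log\E e^{\lambda sL_{\rm out}(u)}\le s\int_{|\xi|>\delta^{-5}}\E e^{\lambda(|x^tu|+\sigma_1|\zeta|-|\xi|)}d\xi\le\frac{8s}\lambda e^{129\Lambda^4-\Lambda^2/\delta}\le s.
\]
As in (i), $L_{\rm out}\le R$ on $B(8R)$ outside an event of probability $(5e)^se^{-\Lambda^2s}$. Being convex and nonnegative, $L_{\rm out}$ is then $1$-Lipschitz on $B(4R)$.

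Let $\Omega_1$ be the event of Lemmas \ref{reg} and \ref{spec}, which depends only on $(x_i,\xi_i)$. Let $\Omega$ be the part of $\Omega_1$ on which the above bound on $L_{\rm out}$ holds, $\sum_i|\zeta_i|\le C\delta^{-5}s$, and
\begin{equation}\label{zeta}
\#\{i:|\zeta_i|>T/2\}\le s.
\end{equation}
Chernoff bounds give $\PP[\Omega^c]\le\delta^{18s}$. By (\ref{vb}), (i) and the Cauchy--Schwarz inequality,
\begin{equation}\label{t1}
\E[\vol(\mathcal P)\one_{\Omega^c}]\le(C\delta^9)^s\vol B(R).
\end{equation}

\textit{A starting point.} Up to an additive constant and a translation of $v$ by $(2s)^{-1}\sum_i\sgn(r_i)x_i$, we have $\Phi_v=F+L_{\rm out}$. The translation preserves $\vol(\mathcal P)$, so we use the parametrization of $F$ from now on.

On $\Omega$ we have $|F-F_{\sigma_1}|\le C\delta^{-6}$. Since $D\le2$, we also have $|F_\sigma-F_{\sigma_3}|\le\sigma_3^2=\delta^{-6}$ on $B(4R)$ for $\sigma\in[\sigma_1,\sigma_3]$. By Lemma \ref{reg}, $F_{\sigma_3}$ is $(\delta/2)$-strongly convex on $B(4R)$. Hence all points of $B(4R)$ that minimize $\Phi_v$ or $F_{\sigma_2}$ to within $1$ are at distance at most $C\delta^{-7/2}=C\sqrt\delta R$ from one another. If $v$ is admissible, there is therefore a point $u\in B'=B((1+C\sqrt\delta)R)$ with
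\begin{equation}\label{anchor}
\nabla F_{\sigma_2}(u)=0,\qquad H(u)\succeq0.
\end{equation}
Let $\mathcal V_+$ be the set of $v$ for which (\ref{anchor}) has a solution in $B'$ with $y>2+\eta$. Define $\mathcal V_0$ likewise with $y\le2+\eta$. Both sets depend only on $(x_i,\xi_i)$. By the area formula, their volumes are at most the integrals of $\det H\,\one_{H\succeq0}$ over the corresponding parts of $B'$.

At $\sigma=\sigma_2$, relation (\ref{H}) reads $H/\delta=yI+S[k_0]+(A-\delta I)/\delta$, and $y-1=(D-1)/\delta$. Let $\mu_{sc}$ be the semicircle law on $[-2,2]$. The function $y\mapsto\int\log(y+t)\,d\mu_{sc}(t)$ is concave on $[2,\infty)$, with value $1/2$ and derivative $1$ at $y=2$. The function $t\mapsto\log\max(y+t,\eta)$ is nondecreasing and $\eta^{-1}$-Lipschitz. So Lemma \ref{spec}(i) gives, on $\Omega_1$ and when $H\succeq0$,
\begin{equation}\label{det}
s^{-1}\log\det(H/\delta)\le\max(y,2+\eta)-\tfrac32+2\eta^3.
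\end{equation}
For fixed $u$, the $a_i$ form a Poisson process of intensity at most $s\,da$. Since $\int\varphi_{\sigma_2}^2=\delta^2$ and $\varphi_{\sigma_2}\le C\delta^2$, we get, for $0\le\lambda\le2$,
\[
\log\E e^{\lambda s(y-1)}\le s\int\big(e^{\lambda\varphi_{\sigma_2}/\delta}-1-\lambda\varphi_{\sigma_2}/\delta\big)da\le s(\lambda^2/2+C\delta).
\]
With $\lambda=1+\eta$,
\[
\E\big[e^{s(y-3/2)}\one_{y>2+\eta}\big]\le e^{-s/2-\eta(1+\eta)s}\,\E e^{(1+\eta)s(y-1)}\le e^{-s(\eta^2/2-C\delta)}.
\]
Together with (\ref{det}), this yields
\begin{equation}\label{t2}
\E[\vol(\mathcal V_+)\one_{\Omega_1}]\le e^{-\eta^2s/3}\delta^s\vol B(R),\qquad\vol(\mathcal V_0)\one_{\Omega_1}\le(e\delta)^s\vol B(R).
\end{equation}

\textit{The wells.} Fix $(x_i,\xi_i)$ in $\Omega_1$ and $v\in\mathcal V_0$. Taking the trace in $H\succeq0$ and using Lemma \ref{spec}(i) shows that $y\ge-1$ at the solution of (\ref{anchor}). Lemmas \ref{many} and \ref{wells} therefore apply. As $L_{\rm out}$ is $1$-Lipschitz, the balls supplied by Lemma \ref{wells} are wells of $\Phi_v$. The conditional probability of $\Omega\cap\{v\in\mathcal P\}$ is thus at most $e^{-3s}$. By Fubini's theorem,
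\[
\E[\vol(\mathcal P)\one_\Omega]\le\E[\vol(\mathcal V_+)\one_{\Omega_1}]+e^{-3s}\,\E[\vol(\mathcal V_0)\one_{\Omega_1}].
\]
Claim (ii) follows from (\ref{t1}) and (\ref{t2}).
\epf

\begin{remark}
A small $\delta$ provides many scales between $\sigma_1$ and $\sigma_2$. The number of candidate points grows at each scale, until it compensates for the small probability of a well. The argument does not cover every $\delta\in(0,1)$, and it does not identify the best value of $c_0$.
\end{remark}

\section{Lemmas}
We keep the notation of Section 3. For Bernstein's inequality, contraction and Gaussian concentration we refer to Boucheron et al.\ (2013).

\begin{lemma}\label{reg}
Outside an event of probability $\delta^{20s}$, the following hold for all $u\in B(4R)$, all unit vectors $e$ and all $\sigma\in[\sigma_1,\sigma_3]$.\\
(i) $|\mathcal I|+\|\mathbf X\|^2\le C\delta^{-5}s$. At most $\sqrt s$ indices have $\|x_i\|^2>4s$. For every $\mathcal J\subset\mathcal I$ with $|\mathcal J|\le s$, $\sum_{\mathcal J}(x_i^te)^2\le C\Lambda s$. In particular, $\|x_i\|^2\le C\Lambda s$, $\sum_{\mathcal J}|x_i^te|\le C\sqrt\Lambda s$, and fewer than $s$ indices have $|x_i^te|>T$.\\
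(ii) $D\le2$, $\;\#\{i:|a_i|\le\sigma\}\le C\sigma s$, and $H\succeq A-C(\Lambda/\sigma)^{1/2}I$.\\
(iii) Among the indices with $|a_i|\le\sigma_1$, at least $c\sigma_1s$ have $1\le|x_i^te|\le2$, and at most $C(\delta\Lambda)^{1/2}\sigma_1s$ have $|x_i^te|\le2\sqrt\delta$.\\
(iv) For $k=k_jk_l$, $0\le j,l\le2$,
\begin{equation}\label{ulln}
\Big|\frac1{\sigma s}\sum_ik(a_i/\sigma,x_i^te)-\iint k(r,a)\varphi(a)\,dr\,da\Big|\le C(\Lambda/\sigma)^{1/2}.
\end{equation}
\end{lemma}
\pf The variable $|\mathcal I|$ is Poisson with mean $2\delta^{-5}s$, and there are at most $e^{C\Lambda s}$ sets $\mathcal J$. So (i) follows from the Gaussian tail bounds for norms of vectors and matrices.

We prove (\ref{ulln}) for any $\delta^{-1}$-Lipschitz $k$ with $|k(r,a)|\le Ce^{-|r|}(1+[a]^2)$. For fixed $(u,e,\sigma)$, the mean of the normalized sum differs from the integral only through the restriction $|\xi|\le\delta^{-5}$, hence by at most $Ce^{-c/\delta}$. The sum itself has variance at most $C\sigma s$ and terms bounded by $CT^2$. For any prescribed $C'$, Bernstein's inequality gives (\ref{ulln}) outside an event of probability $\delta^{C's}$. A net of mesh $\delta^{40}$ in $(u,e,\sigma)$ has at most $\delta^{-Cs}$ points. By the bounds on $|\mathcal I|$ and $\|\mathbf X\|$, moving to the net changes the normalized sum by less than $\delta^2$. Thus (\ref{ulln}) holds uniformly.

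This contains (iv). The choices $k=\varphi(r)$ and $k=\varphi(r)[a]^2\le\varphi(r)a^2$ give (ii). Lipschitz approximations of the two indicators, from below and from above respectively, give (iii).
\epf

\begin{lemma}\label{spec}
There are $c_*>0$, not depending on $\eta$, and $c_1=c_1(\eta)>0$ such that, outside an event of probability $2\delta^{20s}$, the following hold for all $(u,e,\sigma)$ as in Lemma \ref{reg}.\\
(i) The spectral distribution of $S[k_0]$ is within $\eta^4$ of $\mu_{sc}$ in the Wasserstein distance $W_1$.\\
(ii) For every $\bar y\in[-2,2]$ and every $k$ of norm $1$ in the span of $k_1,k_2$, there is a subspace of dimension at least $2c_1s$ whose unit vectors $\omega$ satisfy
\[
\|(\bar yI+S[k_0])\omega\|\le2\eta,\qquad\omega^tS[k]\omega\le-c_*\eta^{3/4}.
\]
\end{lemma}
\pf Let $W,W'$ be independent GOE matrices of size $s$, with off-diagonal variance $1/s$. For $c_*$ small, the semicircle law gives at least $m=\lceil4c_*^2\eta^{3/2}s\rceil$ eigenvalues of $W$ within $\eta/2$ of any given point of $[-2,2]$. The compression of $W'$ to the span of $m$ corresponding eigenvectors is a GOE matrix of size $m$. At least $m/10$ of its eigenvalues are below $-(m/s)^{1/2}$. Put $c_1=c_*^2\eta^{3/2}/10$ and use a finite net of $[-2,2]$. With probability tending to one, $(W,W')$ then belongs to the set $\mathcal G$ of pairs with these two properties:
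\begin{itemize}
\item the spectral distribution of $W$ is within $\eta^4/2$ of $\mu_{sc}$;
\item for each $\bar y\in[-2,2]$, the unit vectors of some subspace of dimension at least $4c_1s$ satisfy $\|(\bar yI+W)\omega\|\le\eta$ and $\omega^tW'\omega\le-2c_*\eta^{3/4}$.
\end{itemize}
Let $\mathrm d$ be the Frobenius distance to $\mathcal G$, so that $\E\,\mathrm d(W,W')=o(\sqrt s)$. It suffices to prove that, uniformly,
\begin{equation}\label{dist}
\mathrm d(S[k_0],S[k])\le\eta_1\sqrt s,\qquad\eta_1=\min(\eta^4,\eta\sqrt{c_1})/4.
\end{equation}
Indeed, (i) then follows from the Hoffman--Wielandt inequality. Each of the two perturbations has at most $c_1s$ singular values above $\eta$. Removing the corresponding directions gives (ii), since $\eta\le c_*\eta^{3/4}$.

Fix $(u,e,\sigma,k)$, and let $\Pi$ be the projection on a plane containing $u$ and $e$. Condition on $(\xi_i,\Pi x_i)$. The two matrices have the form $s^{-1/2}\sum_ig_{li}(x_ix_i^t-I)$, $l=0,1$, with fixed weights. On the event of Lemma \ref{reg}, the Gram matrix of $g_0,g_1$ is $I_2+O((\delta\Lambda)^{1/2})$, and $\max g_{li}^2\le CT^2\delta/s$. Replace $\Pi x_i$ by an independent copy. This produces conditionally i.i.d.\ standard Gaussian vectors $\hat x_i$, the rows of a matrix $\hat{\mathbf X}$, and two matrices $\hat S_0,\hat S_1$ with the same weights.

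We compare $(\hat S_0,\hat S_1)$ with $(W,W')$ by Stein's method, as Nourdin and Zheng (2022) do for Wishart matrices. By Nourdin et al.\ (2010, Theorem 3.5), if $U=(U_\alpha)$ is a vector of centred quadratic forms of a standard Gaussian vector, its $W_1$ distance to the standard normal law is at most
\[
\Big\{\sum_{\alpha,\alpha'}\E\big(\one_{\alpha=\alpha'}-\tfrac12\nabla U_\alpha^t\nabla U_{\alpha'}\big)^2\Big\}^{1/2}.
\]
Take as $U_\alpha$ the variables $\sum_ig_{li}\hat x_{ij}\hat x_{ij'}$, $j<j'$, and $2^{-1/2}\sum_ig_{li}(\hat x_{ij}^2-1)$. The squared means contribute $O(s^2\delta\Lambda)$ to the sum. The scalar product vanishes unless $\alpha$ and $\alpha'$ share a column index. This leaves $O(s^3)$ terms, each with variance $O(\max g_{li}^2)$. The bound is thus $CsT\sqrt\delta$, and
\[
\E\,\mathrm d(\hat S_0,\hat S_1)\le CT\sqrt{\delta s}+o(\sqrt s).
\]
Also $\E\|\mathrm{diag}(g_l)\hat{\mathbf X}\|\le\|g_l\|+\sqrt s\max_i|g_{li}|\le C$. Hence, with conditional probability at least $1/2$,
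\[
\mathrm d(\hat S_0,\hat S_1)\le\eta_1\sqrt s/4,\qquad\max_l\|\mathrm{diag}(g_l)\hat{\mathbf X}\|\le C,\qquad\|\hat{\mathbf X}\|\le C_\delta\sqrt s.
\]
By Gaussian isoperimetry, outside an event of probability $\exp(-s^{4/3}/2)$, $\hat{\mathbf X}$ is within Frobenius distance $s^{2/3}$ of a matrix with these properties. Such a displacement changes $\hat S_l$ by at most $s^{-1/2}(Cs^{2/3}+s^{4/3}\max_i|g_{li}|)=o(\sqrt s)$ in Frobenius norm. The difference between $\hat S_l$ and the original matrix has rank at most $4$ and operator norm $O_\delta(s^{1/3})$. So (\ref{dist}) holds at the fixed parameter, with $\eta_1/2$ in place of $\eta_1$.

Finally, a change $\Delta g$ of the weights changes the matrices by at most $C_\delta\sqrt s\|\Delta g\|$ in Frobenius norm. By Lemma \ref{reg}(i), the weights are $C_\delta$-Lipschitz functions of $(u,e,\sigma,k)$. A net with $C_\delta^s$ points therefore suffices, and $C_\delta^s\exp(-s^{4/3}/2)\le\delta^{20s}$ for large $s$.
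\epf

The next lemma is deterministic. At each step of its proof, the smoothing variance is lowered by the squared length of the step. The heat equation then cancels the isotropic part of the second-order term, and Lemma \ref{spec} lets us use the remaining part to reduce the gradient.

\begin{lemma}\label{many}
There is an absolute constant $c_2>0$ such that the following holds on $\Omega_1$. Suppose that $\nabla F_{\sigma_2}(u_0)=0$ and $|y|\le2+\eta$ at some $u_0\in B(2R)$, with $\sigma=\sigma_2$. Then $B(3R)$ contains a set $\mathcal C$ of at least $\delta^{-c_2s}$ points, at mutual distances at least $\delta^{-3/2}$, on which $\|\nabla F_{\sigma_1}\|\le\sqrt{\sigma_1}$.
\end{lemma}
\pf Take an integer $J$, large depending only on $\delta$, and define $h>0$ by $(1-h^2)^J=\sigma_1^2/\sigma_2^2$. Let $\sigma_{(j)}=(1-h^2)^{j/2}\sigma_2$. We construct a random path $u_{j+1}=u_j+h\sigma_{(j)}\omega_j$, $0\le j<J$, with orthonormal $\omega_j$. Then $\|u_{j'}-u_j\|\le\sigma_{(j)}$ for $j'\ge j$, so the path stays in $B(3R)$.

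At a pair $(u,\sigma)$, let $\bar y$ be the projection of $y$ on $[-2,2]$, and put
\[
G=\sigma^{-1/2}\nabla F_\sigma(u),\qquad V=\|G\|^2+(y-\bar y)^2.
\]
Initially $V\le\eta^2$. We show that this inequality is preserved.

\textit{Choice of a step.} At $(u,\sigma)=(u_j,\sigma_{(j)})$, write $G=\|G\|e$ with $\|e\|=1$, and let
\[
k=-\|G\|k_1+(y-\bar y)k_2/\nu.
\]
The norm of $k$ is at least $c\sqrt V$. Take the subspace of Lemma \ref{spec}(ii) for $\bar y$ and the normalized $k$, or for any allowed function if $k=0$. Intersect it with the orthogonal complement of $HG$, $\nabla_uD$ and $\omega_0,\dots,\omega_{j-1}$. The result has dimension at least $c_1s$. If $\omega$ is uniform on its unit sphere, Lemma \ref{reg}(i) gives $\E(x_i^t\omega)^2\le C\Lambda$ and $\E(x_i^t\omega)^6\le C\Lambda^3$. With probability at least $1/2$, therefore,
\begin{equation}\label{cond}
\sum_i(x_i^t\omega)^6\le C_\delta s,\qquad\sum_{i:|x_i^te|>T}|x_i^te|\{1+(x_i^t\omega)^2\}\le C\Lambda^{3/2}s.
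\end{equation}
We draw $\omega=\omega_j$ from the uniform law conditioned on (\ref{cond}).

\textit{Effect of a step.} A superscript $+$ marks values after the step. For $\phi_\sigma=\ell_\sigma'$ and for $\phi_\sigma=\varphi_\sigma$, Taylor's formula and the heat equation give
\[
\phi_{\sigma^+}(a-t)=\phi_\sigma(a)-\phi_\sigma'(a)t+\tfrac12\phi_\sigma''(a)(t^2-h^2\sigma^2)+O(|t|^3+h^3\sigma^3).
\]
We apply this with $t=h\sigma x_i^t\omega$, and bound the remainders by (\ref{cond}) and $\|\mathbf X\|\le C_\delta\sqrt s$. Since $(\sigma^+/\sigma)^{1/2}=1-h^2/4+O(h^4)$ and $\omega\perp\nabla_uD$,
\begin{align*}
G^+&=G+h\sqrt\sigma H\omega+h^2\Big[\frac G4-\frac1{2s\sqrt\sigma}\sum_i\varphi'(a_i/\sigma)\{(x_i^t\omega)^2-1\}x_i\Big]+O_\delta(h^3),\\
y^+&=y+h^2\Big[-\frac y4+\frac1{2\nu}\omega^tS[\varphi'']\omega\Big]+O_\delta(h^3).
\end{align*}
Both brackets have norm $O_\delta(1)$. Because $\varphi''=k_2-\nu k_0/2$, the second one equals
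\[
-\tfrac14\,\omega^t(yI+S[k_0])\omega+\tfrac1{2\nu}\,\omega^tS[k_2]\omega.
\]
Now $\|(yI+S[k_0])\omega\|\le3\eta$. By (\ref{H}) and $\sigma\le\sigma_2$, it follows that $\sqrt\sigma\|H\omega\|\le4\eta$. In $\|G^+\|^2$ the term of order $h$ vanishes, since $\omega\perp HG$. In the term of order $h^2$, replacing $x_i^te$ by $[x_i^te]$ costs at most $C\Lambda^{3/2}\sigma^{-1/2}\le\eta^2$, by (\ref{cond}). The function $(y-\bar y)^2$ has the Lipschitz derivative $2(y-\bar y)$. Altogether,
\[
V^+-V\le h^2\{C\eta^2+\omega^tS[k]\omega\}+O_\delta(h^3)\le h^2\{C\eta^2-c\eta^{3/4}\sqrt V\}+O_\delta(h^3),
\]
where $C$ and $c$ do not depend on $\eta$. If $V\ge\eta^2/2$, the right side is negative for $\eta$ small and $J$ large. If $V<\eta^2/2$, then $V^+\le\eta^2$ for $J$ large. Thus every path ends at a point with $\|\nabla F_{\sigma_1}(u_J)\|\le\sqrt{\sigma_1}$.

\textit{Spread of the endpoint.} Fix $b\in\R^s$ and put $r=\delta^{-3/2}$. Let $m$ be the first index with $\sigma_{(m)}<r$, so that $mh^2\ge\Lambda/3$. For $j<m$, set
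\[
\pi_j=h\sigma_{(j)}^{-1}(b-u_j)^t\omega_j\,\one_{\|b-u_j\|\le2\sigma_{(j)}}.
\]
If $\|u_J-b\|\le r$, all these indicators equal $1$. Moreover $(u_J-u_j)^t\omega_j=h\sigma_{(j)}$, so
\[
\sum_{j<m}\pi_j\ge mh^2-r\Big(\sum_{j<m}h^2\sigma_{(j)}^{-2}\Big)^{1/2}\ge mh^2-1.
\]
Given the past, the sub-Gaussian bound on a sphere gives $\E e^{\lambda\pi_j}\le2\exp\{2\lambda^2h^2/(c_1s)\}$. The factor $2$ comes from the conditioning. With $\lambda=c_1s/4$, and $s$ large,
\[
\PP[\|u_J-b\|\le r]\le2^J\exp\{-c_1s(mh^2/8-1/4)\}\le\delta^{c_1s/30}.
\]
The balls of radius $r$ around a maximal $r$-separated set of possible endpoints cover all endpoints. Such a set therefore has at least $\delta^{-c_1s/30}$ elements.
\epf

\begin{lemma}\label{wells}
Let $c_0=c_2/3$. There is an absolute constant $\theta\in(0,1/2)$ with the following property. Fix $(x_i,\xi_i)$ in $\Omega_1$, a vector $v$, and a set $\mathcal C$ as in Lemma \ref{many}. Outside an event of probability $e^{-3s}$ for $(\zeta_i)$, relation (\ref{zeta}) implies that at least $\delta^{-c_0s}$ points $u\in\mathcal C$ satisfy
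\[
\min_{\|w\|=\theta\sigma_1}F(u+w)\ge F(u)+2\sigma_1.
\]
The balls $u+B(\theta\sigma_1)$, $u\in\mathcal C$, are disjoint and contained in $B(4R)$.
\end{lemma}
\pf The last assertion is immediate. Write $\sigma=\sigma_1$ and $\Gamma=\sqrt\Lambda\,\theta^2\sigma^{3/2}$. The constants below do not depend on $\theta$. For $u\in\mathcal C$ and $w=\theta\sigma e$ with $\|e\|=1$, put
\[
\Delta_i(w)=\tfrac12\{|a_i+\sigma\zeta_i-x_i^tw|-|a_i+\sigma\zeta_i|\},\qquad
\mathcal Y_u=\min_{\|w\|=\theta\sigma}\frac1s\sum_{i\in\mathcal I_u}\{\Delta_i(w)-\E\Delta_i(w)\},
\]
where $\mathcal I_u=\{i:|a_i|\le T\sigma\}$. By Lemma \ref{reg}(ii), $|\mathcal I_u|\le CT\sigma s$, and there is an absolute $C_0$ with
\[
F_\sigma(u+w)-F_\sigma(u)\ge-\theta\sigma^{3/2}-C_0\Gamma.
\]

Consider the indices outside $\mathcal I_u$. Under (\ref{zeta}), at most $2s$ of them have $|\zeta_i|>T/2$ or $|x_i^te|>T$. By Lemma \ref{reg}(i), these contribute at most $C\sqrt\Lambda\sigma$ to $s^{-1}\sum|\Delta_i-\E\Delta_i|$. For the others, $\Delta_i=-\sgn(a_i)x_i^tw/2$, which differs from $\E\Delta_i$ by at most $2T\sigma e^{-T^2/8}$. Therefore, for small $\delta$,
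\begin{equation}\label{dep}
F(u+w)-F(u)\ge\mathcal Y_u-(C_0+1)\Gamma.
\end{equation}
As $\Gamma\ge2\sigma$, it suffices to find many $u$ with $\mathcal Y_u>(C_0+2)\Gamma$.

\textit{A change of law that creates a well at $u$.} Let $\mathcal S_u=\{i:|a_i|\le\sigma\}$. For $i\in\mathcal S_u$, let $E_i$ be the event $|a_i+\sigma\zeta_i|\le c_3\theta\sigma$, where $c_3\le1$. Its probability $p_i$ is between $2\varphi(2)c_3\theta$ and $c_3\theta$. With $t=C_1(\Lambda/\sigma)^{1/2}<1$, let $\PP_u$ be the product law with density
\[
\mathcal L_u=\prod_{i\in\mathcal S_u}\{1+t(\one_{E_i}-p_i)\}.
\]
For $i\in\mathcal S_u$ we have $\E_u\Delta_i-\E\Delta_i=tp_i(\E[\Delta_i\mid E_i]-\E\Delta_i)$. On $E_i$, $\Delta_i\ge|x_i^tw|/2-c_3\theta\sigma$. Always $\E\Delta_i\le|x_i^tw|/2$. If $1\le|x_i^te|\le2$, then $\E\Delta_i\le\ell_\sigma'(2\sigma)|x_i^tw|\le0.48|x_i^tw|$. By Lemma \ref{reg}(ii) and (iii),
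\[
\frac1s\sum_i(\E_u\Delta_i-\E\Delta_i)\ge tc_3\theta^2\sigma^2(c-Cc_3)\ge(C_0+4)\Gamma
\]
for every $w$, once $c_3$ is small and then $C_1$ is large. Both choices are absolute.

Each $\Delta_i$ is a contraction of $x_i^tw$ that vanishes at $0$. Symmetrization, contraction and Lemma \ref{reg}(i) give
\[
\E_u\sup_w\Big|\frac1s\sum_{i\in\mathcal I_u}(\Delta_i-\E_u\Delta_i)\Big|\le\frac{C\theta\sigma}s\Big(\sum_{i\in\mathcal I_u}\|x_i\|^2\Big)^{1/2}\le C\theta\sqrt T\sigma^{3/2}\le\Gamma/2,
\]
because $T/\Lambda\to0$ as $\delta\to0$. Hence $\PP_u[\mathcal Y_u\ge(C_0+3)\Gamma]\ge1/2$.

\textit{Return to the original law.} Let $\mathcal C'\subset\mathcal C$ have at least $\delta^{-c_0s}$ points. Put $\mathcal Y=\max_{u\in\mathcal C'}\mathcal Y_u$, and let $\bar{\mathcal L}$ be the average of $\mathcal L_u$ over $\mathcal C'$. By independence,
\[
\E[\mathcal L_u\mathcal L_{u'}]\le\exp(t^2\theta\,|\mathcal S_u\cap\mathcal S_{u'}|).
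\]
For $u=u'$ this is at most $\delta^{-C\theta s}$. We now fix $\theta$ so that $C\theta\le c_0$. For $u\ne u'$, an index of $\mathcal S_u\cap\mathcal S_{u'}$ satisfies $|x_i^t(u-u')|\le2\sigma\le2\sqrt\delta\|u-u'\|$. By Lemma \ref{reg}(iii), the bound is then at most $\exp(C\Lambda^{3/2}\sqrt\delta\,s)$. Thus $\E\bar{\mathcal L}^2\le e^s$, and the Cauchy--Schwarz inequality gives
\[
\PP[\mathcal Y\ge(C_0+3)\Gamma]\ge e^{-s}/4.
\]
As a function of $(\zeta_i)$, $\mathcal Y$ is Lipschitz with constant $\max_u\sigma|\mathcal I_u|^{1/2}/s\le C\sigma^{3/2}(T/s)^{1/2}$. The standard Gaussian measures of two sets at distance $r$ have product at most $e^{-r^2/4}$. Consequently
\[
\PP[\mathcal Y\le(C_0+2)\Gamma]\le4e^s\exp(-c\theta^4\Lambda^{1/3}s)\le e^{-4s}.
\]
Finally, split $\mathcal C$ into at least $2\delta^{-c_0s}$ disjoint sets $\mathcal C'$ of the above size. By Markov's inequality, with probability at least $1-2e^{-4s}$, half of them contain a point with $\mathcal Y_u>(C_0+2)\Gamma$. The lemma follows from (\ref{dep}).
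\epf

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Asgari, K., Montanari, A., Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Boucheron, S., Lugosi, G., Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.

Ciuperca, G. (2015). Model selection in high-dimensional quantile regression with seamless $L_0$ penalty. arXiv:1506.01648.

Dicker, L., Huang, B., Lin, X. (2013). Variable selection and estimation with the seamless-$L_0$ penalty. \textit{Statist. Sinica} 23.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \textit{J. Amer. Statist. Assoc.} 96.

Fan, J., Xue, L., Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \textit{Ann. Statist.} 42.

Frieze, A. (1990). On the independence number of random graphs. \textit{Discrete Math.} 81.

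Fyodorov, Y. (2004). Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. \textit{Phys. Rev. Lett.} 92.

Huang, B., Sellke, M. (2023). Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.

Loh, P.-L., Wainwright, M. (2017). Support recovery without incoherence: a case for nonconvex regularization. \textit{Ann. Statist.} 45.

Maillard, A., Ben Arous, G., Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.

Mei, S., Bai, Y., Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \textit{Ann. Statist.} 46.

Montanari, A., Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Montanari, A., Subag, E. (2023). Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions. arXiv:2306.13326.

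Nourdin, I., Peccati, G., R\'eveillac, A. (2010). Multivariate normal approximation using Stein's method and Malliavin calculus. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 46.

Nourdin, I., Zheng, G. (2022). Asymptotic behavior of large Gaussian correlated Wishart matrices. \textit{J. Theoret. Probab.} 35.

Rudelson, M., Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \textit{Int. Math. Res. Not.} 2015.

Subag, E. (2017). The complexity of spherical $p$-spin models: a second moment approach. \textit{Ann. Probab.} 45.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. \textit{Comm. Pure Appl. Math.} 74.

Vapnik, V. (1998). \textit{Statistical Learning Theory}. Wiley.

Wang, L., Wu, Y., Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. \textit{J. Amer. Statist. Assoc.} 107.

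Wang, P., D\'iaz, M., Jiang, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \textit{Ann. Statist.} 38.
\par}
\end{document}
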